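\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{Exact Prescribed-Time Sensor Fault Compensation for Frictionless Robotic Manipulators with Known Dynamics:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
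This paper determines which position sensor faults a fully actuated manipulator can tolerate, assuming a known, frictionless, real-analytic model and an initial error inside a prescribed funnel.
There are only two obstructions: the fault directions may contain a translation symmetry shorter than the initial funnel width, or a dynamically decoupled subsystem.
If neither is present and there is no noise or disturbance, the state and the measurement error are recovered exactly, whatever the size or regularity of the fault.
The true tracking error then stays in the funnel and is zero from a prescribed time onward.
If either is present, no well-posed controller achieves this, even for faults with bounded value and derivative.
For compact sets of initial states and uniformly continuous reference accelerations, a periodic version of the controller preserves the funnel under sufficiently small noise and disturbances.
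For standard planar arms and almost every spatial serial revolute arm, with funnel half-width at most $\pi$, one encoder known to be healthy is enough.
It may be any encoder, unless gravity is parallel to the base axis, in which case it must be the base encoder.
\end{abstract}

\section{Introduction}\label{se:intro}
A position sensor is faulty when its reading no longer matches the joint that it monitors.
A controller that trusts such a reading can report perfect tracking while the robot is far from its reference.
One remedy is extra hardware, such as the accelerometers and torque sensors used in \cite{aldridge}.
Another is to reconstruct the fault from the model, for example with an adaptive observer \cite{ma}.

Our starting point is the work of Ebrahimi et al.\ \cite{ebrahimi}.
There, an adaptive observer is combined with terminal sliding mode control for faults whose value and derivative have unknown finite bounds.
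Under a Lipschitz assumption and two matrix inequalities, the estimation error is stated to be ultimately bounded, with a bound that depends on the fault rate.
The funnel and the fixed-time convergence concern the \emph{estimated} position, while the actual position only approaches a neighborhood of the reference.
In \cite{ren}, exponential convergence is obtained for fully actuated systems with sensor and actuator faults, under a Lipschitz-based matrix inequality and with the input matrix determined by the measured output.
However, a criterion that sees the nonlinearity only through a Lipschitz constant applies equally to $\ddot q=\tau$, where an encoder bias cannot be told apart from a displacement.
Such a criterion cannot certify exact recovery from faulty positions alone.

Faults of arbitrary size are studied in secure state estimation.
In \cite{fawzi}, the number of correctable sensors is characterized for linear systems.
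In \cite{shoukry} and \cite{kim}, the theory is extended to differentially flat and to uniformly observable systems.
In \cite{chong}, asymptotic estimation is achieved whenever a robust observer is available for each sufficiently large subset of sensors.
These nonlinear results take the adequacy of the remaining sensors as a hypothesis, and for an arm with one encoder per joint this is the main difficulty.
On the negative side, a reflection symmetry of a two-joint arm is used in \cite{kwon} to build undetectable attacks on commands and measurements together.

Nonlinear observability theory supplies general tools.
The rank condition of \cite{hermann} decides local observability of controllable analytic systems, but it does not say which distant states can be confused.
In \cite{sussmann}, analytic systems are shown to have universal inputs, which separate all pairs of states that can be separated at all.
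Excitation is combined with output feedback in \cite{coron,shim,andrieu}, again with observability as a hypothesis.
The reciprocity of Hamiltonian systems is developed in \cite{crouch}, with one measured output for every input.
We will use reciprocity when only some of these outputs are available.

Our objective is to decide from the mechanics of the arm when the fault model of \cite{ebrahimi} can be compensated exactly, and to construct a controller in every such case.
For known, frictionless, analytic models, the contributions are as follows.
\begin{enumerate}
\item We give a necessary and sufficient condition for exact prescribed-time tracking in the noise-free setting of \cite{ebrahimi}. The funnel applies to the true error, the fault is an arbitrary function, and its matrix may be an unknown member of a finite list.
\item For a known fault matrix, we show that there is no intermediate case. If the condition fails, the worst-case tracking error has a positive lower bound that is independent of the controller and of time.
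\item We prove that local observability from the healthy sensors implies global observability up to translation symmetries. A linear test at one configuration suffices to exclude decoupled subsystems.
\item For compact sets of initial states and uniformly continuous reference accelerations, we preserve the funnel under small noise and disturbances. The estimation error is at most proportional to their size, with a constant independent of the fault.
\item We evaluate the condition for standard planar arms and almost all serial revolute arms with $n$ joints. If the funnel half-width is at most $\pi$ and gravity is not parallel to the base axis, they tolerate $n-1$ faulty encoders at known locations, or $\lfloor (n-1)/2\rfloor$ at unknown locations. Both numbers are optimal.
\end{enumerate}

\textbf{Notation.}
The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathbf e_k$ is the $k$th unit vector.
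We write $\partial_k=\partial/\partial q_k$ and $\partial_v=\sum_k v_k\partial_k$.
The symbols $\nabla$ and $\nabla^2$ denote the ordinary gradient and Hessian with respect to $q$.
Scalar functions act on vectors componentwise.

\section{Problem Overview}\label{se:overview}
We study the manipulator
\begin{equation}\label{eq:robot}
M(q)\ddot q+C(q)[\dot q,\dot q]+G(q)=\tau,\qquad G=\nabla U,
\end{equation}
with position $q\in\R^n$, state $x=(q,\dot q)$, symmetric inertia matrix $M$ and potential energy $U$.
The Coriolis and centrifugal term is the symmetric bilinear map defined by
\begin{equation}\label{eq:christoffel}
2v^TC[\xi,\eta]=v^T(\partial_\xi M)\eta+v^T(\partial_\eta M)\xi-\xi^T(\partial_vM)\eta .
\end{equation}
Its $k$th component is $\xi^TC_k\eta$, where $C_k(q)$ is a symmetric matrix.

\begin{assumption}\label{as:model}
The functions $M$ and $U$ are known and real analytic on $\R^n$.
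There are $m_0,g_0>0$ such that $M(q)\ge m_0I$ and $\|G(q)\|\le g_0(1+\|q\|)$.
\end{assumption}

This holds for every rigid revolute arm with a positive definite inertia matrix, since $M$ and $U$ are then trigonometric polynomials.
It replaces the Lipschitz assumption of \cite{ebrahimi}.

\begin{assumption}\label{as:ref}
The reference $y_d$ is $C^2$ on $[0,\infty)$, and $y_d$, $\dot y_d$, $\ddot y_d$ are bounded.
\end{assumption}

Let $x_d=(y_d,\dot y_d)$, and let $\tau_d$ be the torque obtained by inserting $y_d$ in \eqref{eq:robot}.
The tracking error $e=q-y_d$ is required to satisfy
\begin{equation}\label{eq:funnel}
\|e(t)\|_\infty<\mu(t)=(\mu_0-\mu_\infty)\exp(-lt)+\mu_\infty\qquad\text{for all }t\ge0,
\end{equation}
where $\mu_0\ge\mu_\infty>0$ and $l>0$.
The initial state is an unknown element of
$X_0=\{x:\|q-y_d(0)\|_\infty<\mu_0\}$.
In particular, the initial velocity is unrestricted.

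The only measurement is
\begin{equation}\label{eq:meas}
y_f(t)=q(t)+E_if(t).
\end{equation}
The matrices $E_1,\dots,E_r$ are known, the index $i$ is unknown, and $f$ is any function of time.
The fault may be present from the start.
The model of \cite{ebrahimi} has $r=1$ and bounded $f$ and $\dot f$; we call a $C^1$ fault with these two properties \emph{regular}.
As in secure estimation \cite{fawzi}, two competing explanations of the data are compared in the directions that both regard as healthy.
We therefore put
\[
\cF_{ij}=\range E_i+\range E_j
\]
and let $N_{ij}$ be the orthogonal projector with kernel $\cF_{ij}$.

A \emph{controller} is a causal rule that turns $y_f$ into a continuous torque.
It must be well posed: for each initial state under consideration and each fault, the closed loop has exactly one solution on every interval $[0,t_1]$.
When $r>1$, we require this also for faults generated causally from the applied torque.

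Two features of the dynamics can conceal a fault.

\begin{definition}
A vector $c\in\R^n$ is a \emph{symmetry} if $M(q+c)=M(q)$ and $G(q+c)=G(q)$ for all $q$.
The symmetries form a group $\Sigma$.
\end{definition}

\begin{definition}
A subspace $\cF\subset\R^n$ \emph{carries a hidden subsystem} if some open set of configurations has smooth coordinates $(\theta,\psi)$, with $1\le\dim\psi\le n$, in which
\begin{equation}\label{eq:hidden}
q=a(\theta)+b(\psi),\qquad b(\psi)\in\cF,\qquad
\tfrac12\dot q^TM\dot q-U=L_1(\theta,\dot\theta)+L_2(\psi,\dot\psi).
\end{equation}
\end{definition}

The whole space $\R^n$ always carries one, with $\psi=q$.
Our recoverability condition is
\begin{quote}
\textbf{(R)} For all $i,j$, the subspace $\cF_{ij}$ carries no hidden subsystem and contains no symmetry $c$ with $0<\|c\|_\infty<2\mu_0$.
\end{quote}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:model} and \ref{as:ref} hold, and let $T>0$.
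\begin{enumerate}
\item[(a)] If (R) holds, there are a controller and a causal estimate $\hat x$ such that, for all $x(0)\in X_0$, all $i$ and all $f$, the funnel condition \eqref{eq:funnel} holds, the torque is bounded in time, and
\[
\hat x(t)=x(t),\quad y_f(t)-\hat q(t)=E_if(t)\quad(t>0),\qquad e(t)=0\quad(t\ge T).
\]
\item[(b)] If (R) fails, no controller achieves $x(T)=x_d(T)$ for all $x(0)\in X_0$, all $i$ and all regular faults.
If also $r=1$, there is $\epsilon_0>0$ such that, for every controller and every $t_1>0$, some $x(0)\in X_0$ and some regular fault give $\|x(t_1)-x_d(t_1)\|\ge\epsilon_0$.
\item[(c)] Suppose that (R) holds and $\ddot y_d$ is uniformly continuous.
Add a measurable disturbance $d$ to the torque and a noise $w$ to $y_f$, with $\|d(t)\|,\|w(t)\|\le\delta$.
Given $\rho\in(0,\mu_0)$, $\bar v>0$ and $\epsilon>0$, there are a controller, a causal estimate and constants $\delta_0,\kappa>0$ with the following property.
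If $\delta\le\delta_0$, $\|e(0)\|_\infty\le\rho$ and $\|\dot e(0)\|\le\bar v$, then, for all $i$ and $f$, \eqref{eq:funnel} holds, the torque is uniformly bounded, and
\[
\|\hat x(t)-x(t)\|\le\kappa\delta,\qquad \|x(t)-x_d(t)\|\le\epsilon\qquad(t\ge T).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The matrix inequalities of \cite{ebrahimi} cannot take the place of (R).
In the notation of that paper, take $\gamma=I$, a vector $v\neq0$, $a=Ev$ and $b=A_vE\gamma v$.
The matrix $Q_2$, which is required there to be positive definite, satisfies
\[
v^TQ_2v\le a^Tb-3\|b\|^2-\tfrac14\|a\|^2-\tfrac12\|v\|^2<0 .
\]
The same bound holds for every $\gamma$ once the term $E^TC_aE_a$ of $Q_2$ is given the factor $\gamma$ that its derivation produces.
We use the problem formulation of \cite{ebrahimi}, but none of its estimates.
\end{remark}

The next two sections prove Theorem \ref{th:main}.
The auxiliary lemmas are collected in Appendix \ref{ap:background}.

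\section{Observer Design}\label{se:observer}
We first determine what the healthy directions reveal.
Until Section \ref{se:estimation}, $\cF$ is any subspace, $N$ is the orthogonal projector with kernel $\cF$, and the output is $Nq$.

\subsection{Indistinguishable States}
Let $W=M^{-1}$, $p=M\dot q$ and $H=\frac12p^TWp+U$.
Then \eqref{eq:robot} becomes
\begin{equation}\label{eq:ham}
(\dot q,\dot p)=F(q,p)+(0,\tau),\qquad F=(Wp,\,-\nabla H).
\end{equation}
We use $(q,p)$ and $(q,\dot q)$ as two coordinate systems for the same state $x$.
A variation of $(q,p)$ is written $\zeta=(\xi,\pi)$.

Let $\cO$ consist of the components of $Nq$ and all their iterated derivatives along $F$ and $\partial/\partial p_1,\dots,\partial/\partial p_n$.
Define
\[
x\sim x'\iff\phi(x)=\phi(x')\ \text{ for all }\phi\in\cO,\qquad
\cU(x)=\bigcap_{\phi\in\cO}\ker d\phi(x).
\]
By Lemma \ref{le:lie}, $x\sim x'$ means that no torque produces different outputs from $x$ and $x'$.
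Both $\sim$ and $\cU$ are preserved by the motion, forward and backward in time.

Any state can be steered to any other in any positive time, by choosing a $C^2$ path and reading the torque from \eqref{eq:robot}.
Hence $\dim\cU$ is constant.

Every $\phi\in\cO$ is a polynomial in $p$, and $\cO$ is closed under differentiation in $p$.
Taylor's formula therefore gives
\begin{equation}\label{eq:kick}
(q,p)\sim(q',p')\ \Longrightarrow\ (q,p+a)\sim(q',p'+a)\qquad\text{for all }a\in\R^n,
\end{equation}
and shows that $\cU(q,p)$ does not depend on $p$.

Moreover, each $\phi\in\cO$ is even or odd in $p$, since $F$ and $\partial/\partial p_k$ both reverse parity.
At $p=0$, the even functions constrain only $\xi$ and the odd ones constrain only $\pi$.
Thus
\begin{equation}\label{eq:KV}
\cU(q,p)=K(q)\times V(q),\qquad K(q)\subset\cF .
\end{equation}
The dimensions of $K$ and $V$ are upper semicontinuous and have a constant sum.
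They are therefore constant, and $K$ and $V$ are smooth subbundles.

\subsection{Structure of the Unobservable Directions}
In this subsection, we assume that $\cF$ contains no line of symmetries, that is, no one-dimensional subspace contained in $\Sigma$.

Let $\xi(q)$ and $\pi(q)$ be local sections of $K$ and $V$, and put $v=Wp$.
If a vector field annihilates $\cO$, so does its Lie bracket with $F$.
The brackets of $F$ with $(\xi,0)$ and $(0,\pi)$ give, by \eqref{eq:KV},
\begin{align}
\partial_v\xi-(\partial_\xi W)p&\in K, & (\nabla^2H)\xi&\in V,\label{eq:br1}\\
W\pi&\in K, & \partial_v\pi+\big(p^T(\partial_kW)\pi\big)_{k=1}^n&\in V.\label{eq:br2}
\end{align}
Let $\Lambda=\{\eta:\pi^T\eta=0\text{ for all }\pi\in V\}$.
For a section $\eta$ of $\Lambda$, differentiating $\pi^T\eta=0$ along $v$ and using \eqref{eq:br2} yields
\begin{equation}\label{eq:br3}
\partial_v\eta-(\partial_\eta W)p\in\Lambda .
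\end{equation}
The space $\Lambda$ is the $M$-orthogonal complement of $WV\subset K$.
Hence $K+\Lambda=\R^n$, and $K_0=K\cap\Lambda$ is a smooth subbundle.

Let us show that $K_0=0$.
Take a section $\xi$ of $K_0$ and put $\pi=(\nabla^2H)\xi$.
By \eqref{eq:br1} and \eqref{eq:br2}, we have successively $\pi\in V$, $W\pi\in K$ and $(\nabla^2H)W\pi\in V$.
Since $\xi\in\Lambda$,
\[
\pi^TW\pi=\xi^T(\nabla^2H)W\pi=0 .
\]
Thus $(\nabla^2H)\xi=0$ for every $p$.
In other words, $\xi$ is annihilated by $\nabla^2U$ and by the Hessian of every entry of $W$.
Lemma \ref{le:null} then gives $\partial_\xi W=0$.

Now \eqref{eq:br1} and \eqref{eq:br3} say that $\partial_v\xi\in K_0$ for all $v$, so the subspace $K_0(q)$ is independent of $q$.
Each $c\in K_0$ satisfies $\partial_cW=0$ and $\partial_cG=0$ everywhere.
Therefore $K_0\subset\Sigma\cap\cF$, and our assumption forces $K_0=0$.
Counting dimensions, we obtain $K=WV$, and $\Lambda$ is the $M$-orthogonal complement of $K$.

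Next, take sections $\xi$ of $K$ and $\eta$ of $\Lambda$.
Since $M(\partial_\xi W)M=-\partial_\xi M$, relations \eqref{eq:br1} and \eqref{eq:br3} become
\begin{equation}\label{eq:cross}
\eta^TM\partial_v\xi=-\eta^T(\partial_\xi M)v,\qquad
\xi^TM\partial_v\eta=-\xi^T(\partial_\eta M)v .
\end{equation}
Substituting these in $\partial_v(\xi^TM\eta)=0$ and using \eqref{eq:christoffel} gives $v^TC[\xi,\eta]=0$ for all $v$, that is,
\begin{equation}\label{eq:Czero}
C[\xi,\eta]=0 .
\end{equation}
The Levi-Civita derivative of the metric $M$ is $\mathsf D_v\xi=\partial_v\xi+WC[v,\xi]$.
By \eqref{eq:christoffel}, we have $\eta^T(\partial_\xi M)v=\eta^TC[\xi,v]+v^TC[\xi,\eta]$.
Hence \eqref{eq:cross} and \eqref{eq:Czero} imply
\[
\eta^TM\,\mathsf D_v\xi=-v^TC[\xi,\eta]=0 ,
\]
which means that $K$ is parallel.

Suppose that $K\ne0$.
Lemma \ref{le:derham} provides coordinates $(\theta,\psi)$ along $\Lambda$ and $K$ in which the kinetic energy splits.
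Mixed covariant derivatives of the coordinate fields vanish for a product metric.
For any coordinates $\theta_\alpha$ and $\psi_\beta$, this gives
\[
\partial_{\theta_\alpha}\partial_{\psi_\beta}q=-WC[\partial_{\theta_\alpha}q,\partial_{\psi_\beta}q]=0 .
\]
Thus $q=a(\theta)+b(\psi)$.
The derivatives of $b$ lie in $K\subset\cF$, so $b(\psi)\in\cF$ after a constant is moved into $a$.
Finally, \eqref{eq:br1} at $p=0$ gives $(\nabla^2U)K\subset V$, whence
\[
\partial_{\theta_\alpha}\partial_{\psi_\beta}U=(\partial_{\theta_\alpha}q)^T(\nabla^2U)\,\partial_{\psi_\beta}q=0 .
\]
The potential splits as well, and \eqref{eq:hidden} holds.

Conversely, suppose that \eqref{eq:hidden} holds.
The torque adds $\tau^Ta(\theta)+\tau^Tb(\psi)$ to the Lagrangian, so the equation for $\theta$ does not involve $\psi$.
Since $Nq=Na(\theta)$, every $\phi\in\cO$ depends only on $(\theta,\dot\theta)$ in this chart, and $\cU\ne0$.
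We have proved the following.

\begin{proposition}\label{pr:local}
Suppose that $\cF$ contains no line of symmetries.
Then $\cU=K\times MK$, and at every configuration \eqref{eq:Czero} holds for $\xi\in K$ and $\eta$ in its $M$-orthogonal complement.
Moreover, $\cU\neq0$ if and only if $\cF$ carries a hidden subsystem.
\end{proposition}

This leads to a test by linear algebra.
We call the manipulator \emph{coupled} if, at some configuration, the only matrices $\Pi$ for which
\begin{equation}\label{eq:test}
M\Pi,\ C_1\Pi,\ \dots,\ C_n\Pi\quad\text{are all symmetric}
\end{equation}
are the multiples of $I$.
In the situation of Proposition \ref{pr:local}, the $M$-orthogonal projector onto $K$ satisfies \eqref{eq:test} at every configuration.
For a coupled manipulator, $K$ is therefore $0$ or $\R^n$.
Since $K\subset\cF$, we obtain the following.

\begin{corollary}\label{co:test}
For a coupled manipulator, (R) holds if and only if every $\cF_{ij}$ is a proper subspace that contains no symmetry with $0<\|c\|_\infty<2\mu_0$.
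\end{corollary}

\subsection{From Local to Global Recovery}
We now assume that $\cU=0$ and take two states $x\sim x'$, which need not be close.
Apply the same integrable torque to both on $[0,1]$.
Let $\Phi(t)$ be the fundamental matrix of the variational equation of \eqref{eq:ham} along the first motion, with $\Phi(0)=I$, and let $\Xi(t)$ consist of its first $n$ rows.
The flow is Hamiltonian, so
\[
\Phi J\Phi^T=J,\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
The derivative of $q(t)$ with respect to a change of momentum at time $s$ is therefore
\begin{equation}\label{eq:green}
\Gamma(t,s)=\Xi(t)\Phi(s)^{-1}\begin{pmatrix}0\\ I\end{pmatrix}=-\Xi(t)J\,\Xi(s)^T .
\end{equation}
This formula expresses the classical reciprocity of Hamiltonian systems \cite{crouch}.
Primes will denote the same objects along the second motion.

At time $s$, add the same vector $a$ to both momenta.
By \eqref{eq:kick} and Lemma \ref{le:lie}, the motions through the two new states have equal outputs at all times, both later and earlier than $s$.
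Differentiating at $a=0$ gives
\begin{equation}\label{eq:Ngreen}
N\Xi(t)J\,\Xi(s)^T=N\Xi'(t)J\,\Xi'(s)^T\qquad\text{for all }t,s\in[0,1].
\end{equation}

We claim that $N$ can be removed from this identity.
Suppose first that the torque ends with a probe from Lemma \ref{le:probe}.
Since $\cU=0$, the rows of the matrices $N\Xi(t)$ then span $\R^{2n}$.
Choose $2n$ of them that form an invertible matrix $R$, and let $R'$ be formed from the corresponding rows of $N\Xi'(t)$.
By \eqref{eq:Ngreen},
\[
RJ\,\Xi(s)^T=R'J\,\Xi'(s)^T\qquad\text{for all }s .
\]
Hence $\Xi(s)=\Xi'(s)S$ for a constant matrix $S$, and also $RJR^T=R'JR'^T$.
The first relation gives $R=R'S$, so $R'$ is invertible.
The second then gives $SJS^T=J$.
By \eqref{eq:green},
\begin{equation}\label{eq:fullgreen}
\Gamma(t,s)=\Gamma'(t,s)\qquad\text{for all }t,s\in[0,1].
\end{equation}
Probes can be arbitrarily short and small, so the torques that end with one are dense in $L^1$.
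By Lemma \ref{le:ode}, \eqref{eq:fullgreen} holds for every integrable torque.

Now consider the torques $\lambda\tau$, $0\le\lambda\le1$.
With $\Gamma$ and $\Gamma'$ evaluated along the corresponding motions,
\[
\frac{\partial}{\partial\lambda}\big(q'(t)-q(t)\big)=\int_0^t\big(\Gamma'(t,s)-\Gamma(t,s)\big)\tau(s)\,ds=0 .
\]
Thus $c(t)=q'(t)-q(t)$ does not depend on the torque.
The choice $\tau=0$ shows that it is smooth.

Fix a position and velocity $(q_1,v_1)$.
For each $t\in(0,1]$, some torque steers $x$ to $(q_1,v_1)$ at time $t$.
Therefore, in position and velocity coordinates,
\[
\big(q_1+c(t),\,v_1+\dot c(t)\big)\sim(q_1,v_1)\qquad\text{for all }t\in(0,1].
\]
Every $\phi\in\cO$ is constant along this curve, so its tangent lies in $\cU=0$.
Hence $c$ is constant, and $Nc=0$.

The paths $q$ and $q+c$ now solve \eqref{eq:robot} with the same torque.
At $t=1/2$ we can arrange $\dot q=0$ with arbitrary $q$ and $\ddot q$, which gives
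$M(q+c)\ddot q+G(q+c)=M(q)\ddot q+G(q)$.
Thus $c\in\Sigma$.
Conversely, translation by an element of $\Sigma\cap\cF$ maps motions to motions and preserves the output.
This proves the following.

\begin{proposition}\label{pr:global}
If $\cU=0$, then $x\sim x'$ if and only if $\dot q'=\dot q$ and $q'-q\in\Sigma\cap\cF$.
\end{proposition}

\begin{remark}
The argument has a mechanical reading.
The response of a healthy encoder to an impulse at another joint determines, by reciprocity, the response of that joint to an impulse at the healthy one.
Since every joint has a motor, the motors supply the information that the failed encoders have lost.
\end{remark}

\subsection{State and Fault Estimation}\label{se:estimation}
Assume (R).
No $\cF_{ij}$ contains a line of symmetries, so Proposition \ref{pr:local} gives $\cU=0$ for every $N_{ij}$.
Let $u:[0,h]\to\R^n$ be a probe from Lemma \ref{le:probe} for all these projectors, and apply the torque $\bar\tau+u$ with $\bar\tau$ constant.

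\begin{proposition}\label{pr:lip}
For all $\rho<\mu_0$ and $b_0>0$, there is $\kappa_0$ such that, for all $i,j$, any two motions under this torque satisfy
\begin{equation}\label{eq:lip}
\|x(0)-x'(0)\|\le\kappa_0\max_{0\le t\le h}\|N_{ij}(q(t)-q'(t))\| ,
\end{equation}
provided that $\|x(0)\|,\|x'(0)\|,\|\bar\tau\|\le b_0$ and $\|q(0)-q'(0)\|_\infty\le2\rho$.
\end{proposition}

\begin{proof}
Otherwise, for some $i,j$, there is a sequence of admissible data along which the maximum in \eqref{eq:lip}, divided by $\|x(0)-x'(0)\|$, tends to zero.
Pass to a subsequence on which $\bar\tau$, the two initial states and their normalized difference converge.

If the limiting states differ, they have equal outputs on $[0,h]$.
By Lemma \ref{le:probe} and Proposition \ref{pr:global}, they differ by a symmetry $c\in\cF_{ij}$ with $0<\|c\|_\infty\le2\rho$.
This contradicts (R).
If they coincide, the difference quotients converge, by Lemma \ref{le:ode}, to a nonzero solution of the variational equation with $N_{ij}\xi\equiv0$.
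This contradicts Lemma \ref{le:probe} and $\cU=0$.
\end{proof}

Our observer is a moving-horizon estimator in the sense of \cite{michalska}.
On a time window $I$, it selects an index $j$ and a solution $\hat q$ of \eqref{eq:robot} under the commanded torque that minimize
\begin{equation}\label{eq:observer}
\sup_{t\in I}\big\|N_{jj}\big(y_f(t)-\hat q(t)\big)\big\| .
\end{equation}
The initial state of $\hat q$ ranges over a set specified in Section \ref{se:law}.
The state estimate is $\hat x=(\hat q,\dot{\hat q})$, and the estimate of $E_if$ is $y_f-\hat q$.
Since $N_{ij}=N_{ij}N_{ii}=N_{ij}N_{jj}$, any two candidates $\check q$ and $\hat q$ satisfy
\begin{equation}\label{eq:triangle}
\|N_{ij}(\check q-\hat q)\|\le\|N_{ii}(y_f-\check q)\|+\|N_{jj}(y_f-\hat q)\| .
\end{equation}

\section{Controller Design}\label{se:controller}
The controller first probes and then steers, as in the two-phase schemes of \cite{coron,shim}.
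We begin with the steering phase.

\subsection{Performance Prescription}
We use the error transformation of prescribed performance control \cite{bechlioulis,ebrahimi}.
For the estimated error $\hat e=\hat q-y_d$, put
\begin{equation}\label{eq:z}
z=\tanh^{-1}(\hat e/\mu).
\end{equation}
A bound $\|z\|_\infty\le\bar z$ keeps $\hat e$ at distance at least $\mu_\infty(1-\tanh\bar z)$ from the funnel boundary.

\subsection{Terminal Dynamics}
Suppose that steering starts at time $t_s$, with $\hat e(t_s)$ inside the funnel, and must end at $t_f=t_s+\Delta$.
Let $z_0,z_1,z_2$ be the left limits of $z,\dot z,\ddot z$ at $t_s$.
They are computed from the model, without differentiating $y_f$.
With $s=(t-t_s)/\Delta$, define
\begin{equation}\label{eq:plan}
z^*(t)=(1-s)^3\Big[z_0+(3z_0+\Delta z_1)s+\big(6z_0+3\Delta z_1+\tfrac12\Delta^2z_2\big)s^2\Big]
\end{equation}
on $[t_s,t_f]$, and $z^*=0$ afterward.
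This function is $C^2$, and its value and first two derivatives at $t_s$ are $z_0,z_1,z_2$.

\subsection{Control Law and Stability Analysis}\label{se:law}
During steering, we apply
\begin{equation}\label{eq:law}
\tau=M(q^*)\ddot q^*+C(q^*)[\dot q^*,\dot q^*]+G(q^*),\qquad q^*=y_d+\mu\tanh z^* .
\end{equation}
By uniqueness of solutions, the model then follows $\hat q=q^*$.
Position, velocity and acceleration match at $t_s$, so the torque has no jump there.
At $t_f$ it joins $\tau_d$ continuously.

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
On each interval $I_k=[2^{-k-1}T,2^{-k}T]$, $k\ge1$, place a probe of amplitude at most $2^{-k}$.
Together they form a continuous function $u$ on $[0,T/2]$ with $u(0)=0$.
The controller starts with $\tau=\tau_d(0)+u$.
At time $t>0$, the observer uses \eqref{eq:observer} with $I=[0,t]$ and $\hat x(0)\in X_0$.

The true motion and the true index have cost zero, so every minimizer has cost zero.
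By \eqref{eq:triangle}, $N_{ij}(q-\hat q)=0$ on $[0,t]$.
Both motions start in $X_0$, so $\|q-\hat q\|_\infty<2\mu_0$ at the left end of $I_k$ for all large $k$.
Proposition \ref{pr:lip}, applied on such an interval, shows that the two states agree there.
Hence $\hat x=x$ on $[0,t]$, and $y_f-\hat q=E_if$.

Let $t_s$ be the first time at which $\|z(t)-z(0)\|=1$, or $T/2$ if there is no earlier such time.
Then $t_s>0$, and the controller recognizes it when it occurs.
From $t_s$ onward, apply \eqref{eq:law} with $t_f=T$.
The variable $z$ is bounded on $[0,t_s]$ and equals $z^*$ afterward.
Since $e=\hat e$, this gives \eqref{eq:funnel} and $e=0$ for $t\ge T$.
The torque is continuous on $[0,\infty)$ and equals the bounded function $\tau_d$ after $T$.
It depends only on $x(0)$, so the loop is well posed however the fault is generated.
\end{proof}

This law relies on the model alone after $t_s$.
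To cope with disturbances, we repeat the two phases periodically.

\begin{proof}[Proof of Theorem \ref{th:main}(c)]
Let $t_k=kT$ and
\[
B_k=\{x:\|q-y_d(t_k)\|_\infty\le\rho,\ \|\dot q-\dot y_d(t_k)\|\le\bar v\}.
\]
These compact sets lie in a common ball.
On the window $[t_k,t_k+h]$, apply $\tau_d(t_k)+u(t-t_k)$, where $u$ is a probe of length $h\le T/2$ and amplitude at most $\bar u\le1$.
At the end of the window, minimize \eqref{eq:observer} over initial states $\hat x_k\in B_k$.
Then apply \eqref{eq:law} with $t_s=t_k+h$ and $t_f=t_{k+1}$.
The resulting torque is continuous.
The model motion from $\hat x_k$, which we call the $k$th plan, is reported as the estimate on $[t_k+h,t_{k+1}+h)$.

\emph{Step 1: choice of the probe.}
By Lemma \ref{le:ode}, the state and acceleration of the $k$th plan on its window are bounded independently of $k$, $\hat x_k$, $h$ and $u$.

For $k=0$, it follows that $\|\hat e\|_\infty\le\rho+O(h)$ on the window, while $\mu\ge\mu_0-O(h)$.
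For small $h$, the functions $z,\dot z,\ddot z$ are therefore bounded on the window, uniformly over $B_0$.
By \eqref{eq:plan}, they are uniformly bounded on $[0,T]$.

For $k\ge1$, consider plans with $\|\hat x_k-x_d(t_k)\|\le\sigma$.
On the window,
\[
\|\hat x(t)-x_d(t)\|\le\sigma+O(h),\qquad \ddot{\hat q}(t)=\ddot y_d(t_k)+O(\sigma+h+\bar u).
\]
Since $\ddot y_d$ is uniformly continuous, $\hat e$ and its first two derivatives tend to zero there as $(\sigma,h,\bar u)\to0$, uniformly in $k$.
The same holds on the whole period by \eqref{eq:z} and \eqref{eq:plan}, because $T/2\le\Delta\le T$ and $\mu,1/\mu,\dot\mu,\ddot\mu$ are bounded.

Fix $\sigma,h,\bar u>0$ so small that the bounds for $k=0$ hold and these later plans satisfy
\begin{equation}\label{eq:small}
\|\hat x-x_d\|\le\tfrac12\min\{\epsilon,\mu_\infty\}\qquad\text{on }[t_k,t_{k+1}].
\end{equation}
Call a plan \emph{admissible} if $k=0$ or $\|\hat x_k-x_d(t_k)\|\le\sigma$.
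Admissible plans have uniformly bounded torques, and they satisfy $\|\hat e\|_\infty\le\mu-\eta_0$ on $[t_k,t_{k+1}]$ for a common $\eta_0>0$.
Now fix $u$, and take $\kappa_0$ from Proposition \ref{pr:lip}, with $b_0$ bounding $\tau_d$ and all $B_k$.

\emph{Step 2: estimation on one window.}
Let $\delta\le1$ and $x(t_k)\in B_k$.
Let $\check q$ be the undisturbed motion from $x(t_k)$.
By Lemma \ref{le:ode} and Gronwall's inequality, $\|q-\check q\|\le c_1\delta$ on the window.
Since $N_{ii}E_i=0$, the candidate $(\check q,i)$ has cost at most $(1+c_1)\delta$.
For each $j$, the cost is either continuous on $B_k$ or identically infinite, so a minimizer exists.
By \eqref{eq:triangle} and \eqref{eq:lip},
\begin{equation}\label{eq:est}
\|\hat x_k-x(t_k)\|\le2\kappa_0(1+c_1)\delta .
\end{equation}

\emph{Step 3: induction over the periods.}
Suppose that $x(t_k)\in B_k$ and that the $k$th plan is admissible.
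This is true for $k=0$.
The plant and the plan receive the same bounded commanded torque on $[t_k,t_{k+1}+h]$.
By \eqref{eq:est}, Lemma \ref{le:ode} and Gronwall's inequality, their states differ there by at most $\kappa\delta$.
Here $\kappa\ge2\kappa_0(1+c_1)$ is independent of $k$, $i$ and $f$.
Choose $\delta_0\in(0,1]$ with
\[
\kappa\delta_0<\min\{\eta_0,\ \rho,\ \bar v,\ \sigma/2,\ \epsilon/2\}.
\]
Then \eqref{eq:funnel} holds on $[t_k,t_{k+1}]$.
The plan reaches $x_d(t_{k+1})$, so $\|x(t_{k+1})-x_d(t_{k+1})\|\le\kappa\delta$ and $x(t_{k+1})\in B_{k+1}$.
By \eqref{eq:est}, $\|\hat x_{k+1}-x_d(t_{k+1})\|\le2\kappa\delta\le\sigma$, and the next plan is admissible.
This closes the induction.
The tracking bound for $t\ge T$ follows from \eqref{eq:small}.
\end{proof}

\begin{remark}
The periodic controller reads the sensors only during the probing windows.
The proof therefore allows the index $i$ to change from one window to the next, and allows all sensors to fail between windows.
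\end{remark}

\subsection{Necessity of the Recoverability Condition}
\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Suppose that (R) fails for $\cF_{ij}$, and take $N=N_{ij}$.
We first find distinct states $x\sim x'$ in $X_0$.
If $\cF_{ij}$ contains a symmetry with $0<\|c\|_\infty<2\mu_0$, take $x_d(0)\pm(c/2,0)$.
Otherwise it carries a hidden subsystem, and Proposition \ref{pr:local} gives $\cU=K\times MK\ne0$.
As the common kernel of exact forms, with constant dimension, $\cU$ is tangent to a foliation.
All functions in $\cO$ are constant on each leaf, so the leaf through $x_d(0)$ supplies the two states.

Choose matrices $P,P'$ such that $v=E_iPv-E_jP'v$ for all $v\in\cF_{ij}$, with $P=0$ if $i=j$.
Let $q$ and $q'$ be the motions from $x$ and $x'$ under the applied torque, and put
\[
f=\beta(t)P(q'-q),\qquad f'=\beta(t)P'(q'-q),
\]
where $\beta$ is smooth, compactly supported and equal to $1$ on $[0,T]$.
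Run the controller from $x$ with index $i$ and fault $f$.
This run exists by well-posedness, and both resulting functions $f,f'$ are regular faults.

Since $x\sim x'$, we have $q'-q\in\cF_{ij}$, and so $q+E_if=q'+E_jf'$ on $[0,T]$.
Thus $q'$ is the closed-loop motion on $[0,T]$ from $x'$ with index $j$ and fault $f'$.
Distinct states remain distinct under a common torque, so they cannot both reach $x_d(T)$.

Now let $r=1$, so that $f=0$, and replace $T$ by any $t_1>0$.
In the symmetry case, the two positions always differ by $c$, and we can take $\epsilon_0=\|c\|/2$.

In the other case, put $m=\dim K$.
Since $M>0$, the canonical symplectic form $\omega$ is nondegenerate on $K\times MK$.
Each leaf thus carries the volume $|\omega^m|$.
The flow under any torque maps leaves onto leaves and preserves this volume, as in Liouville's theorem.
Fix a connected open piece $D\subset X_0$ of the leaf through $x_d(0)$, with finite volume $\nu_0>0$.

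The closure of the reference trajectory is compact and is covered by finitely many foliation charts.
A sufficiently small ball of radius $\varepsilon$ centered on the trajectory lies in one of them.
A connected open piece of a leaf inside that ball lies in a single plaque, and so has volume at most $c_2\varepsilon^{2m}$.
Both $c_2$ and the admissible range of $\varepsilon$ are independent of the center.
Choose $\epsilon_0$ in this range with $c_2\epsilon_0^{2m}<\nu_0$.

Run any controller from $x=x_d(0)$ with $f=0$.
By the construction above, each $x'\in D$ has a regular fault that produces the same torque on $[0,t_1]$.
The resulting states at time $t_1$ form a connected open piece of a leaf with volume $\nu_0$.
They cannot all lie within distance $\epsilon_0$ of $x_d(t_1)$.
\end{proof}

\section{Examples}\label{se:examples}
This section evaluates (R) analytically.
We assume $\mu_0\le\pi$, which is natural for revolute joints because a bias of one full turn is invisible to the dynamics.

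\subsection{Example 1: Serial Revolute Manipulators}
By a \emph{standard planar arm} we mean a planar chain with positive masses $m_k$, lengths $\ell_k$ and moments of inertia, in which the center of mass of link $k$ lies along the link at distance $r_k>0$ from its joint.
A general serial revolute arm is specified by its joint axes, masses, centers of mass and positive definite inertia tensors at $q=0$.
These parameters range over a connected analytic manifold.
Gravity is any constant vector, and the zero vector counts as parallel to every axis.

\begin{corollary}\label{co:arms}
Let $\mu_0\le\pi$.
Consider a standard planar arm, or a serial revolute arm whose parameters lie outside a fixed set of measure zero.
\begin{enumerate}
\item[(i)] If gravity is not parallel to the first joint axis, (R) holds if and only if $\cF_{ij}\ne\R^n$ for all $i,j$.
\item[(ii)] If gravity is parallel to that axis, (R) holds if and only if $\mathbf e_1\notin\cF_{ij}$ for all $i,j$.
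\end{enumerate}
\end{corollary}

\begin{proof}
We verify three properties:
\begin{enumerate}
\item[(P1)] The arm is coupled.
\item[(P2)] For $k=2,\dots,n$, the Fourier coefficient of $M$ at frequency $\mathbf e_k$ is nonzero.
\item[(P3)] At some configuration, the center of mass of the arm is off the first axis.
\end{enumerate}

For a standard planar arm, use the absolute angles $\vartheta_k=q_1+\dots+q_k$.
A constant linear change of coordinates does not affect the test \eqref{eq:test}.
In these angles,
\[
M_{k\nu}=A_{k\nu}\cos(\vartheta_k-\vartheta_\nu),\qquad
C_k=\diag\big(A_{k\nu}\sin(\vartheta_k-\vartheta_\nu)\big)_{\nu=1}^n ,
\]
where $A$ is constant and symmetric, with
$A_{k\nu}=\ell_k\big(m_\nu r_\nu+\ell_\nu\sum_{\alpha>\nu}m_\alpha\big)>0$ for $k<\nu$.
Choose a configuration in which no two links are parallel or perpendicular, and let $\Pi$ satisfy \eqref{eq:test}.
For $\nu\ne k$, symmetry of $C_k\Pi$ gives
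$(C_k)_{\nu\nu}\Pi_{\nu k}=(C_k)_{kk}\Pi_{k\nu}=0$.
Thus $\Pi$ is diagonal.
Symmetry of $M\Pi$ then makes its diagonal entries equal, which proves (P1).
The entry $A_{k-1,k}\cos q_k$ gives (P2), and the outstretched configuration gives (P3).

For general arms, fix the configurations just used.
At these configurations, each property says that an analytic function of the parameters is nonzero.
For (P1), this function is the sum of the squared minors of order $n^2-1$ of the linear system \eqref{eq:test}.
None of these functions vanishes at a standard planar arm, so their zero sets have measure zero.

It remains to compute $\Sigma$.
By periodicity and (P2), $2\pi\Z^n\subset\Sigma\subset\R\mathbf e_1+2\pi\Z^n$.
The matrix $M$ does not depend on $q_1$, and
$U=U_0+U_c\cos q_1+U_s\sin q_1$
with coefficients depending on $q_2,\dots,q_n$.
In case (i), (P3) gives $(U_c,U_s)\not\equiv0$, so $\Sigma=2\pi\Z^n$.
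In case (ii), $U_c=U_s=0$, so $\Sigma=\R\mathbf e_1+2\pi\Z^n$.
Corollary \ref{co:test} completes the proof.
\end{proof}

In case (i), a known fault matrix can be compensated exactly when its rank is less than $n$.
Any one healthy encoder therefore suffices.
This includes a two-link arm in a vertical plane with $E=(1,0)^T$, the fault matrix of the first example in \cite{ebrahimi}.
If up to $s$ encoders fail at unknown locations, the $\cF_{ij}$ are coordinate subspaces of dimension up to $\min\{2s,n\}$, and the condition becomes $2s<n$.
In case (ii), the base encoder must be trusted, and all the others may then fail together.

\subsection{Example 2: Three-Degrees-of-Freedom Solar Tracker}
Consider the model in Appendix C of \cite{ebrahimi}.
At $q=0$, its inertia matrix is diagonal.
Up to symmetry of $M$, the only nonzero first derivatives there are
\begin{align*}
\alpha&=\partial_3M_{12}=I_{x_3}-I_{z_3}-m_3\ell_3(\ell_3+L_2)\approx-7.73,\\
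\beta&=\partial_2M_{13}=m_3\ell_3(\ell_3+L_2)-I_{y_3}\approx4.60 .
\end{align*}
By \eqref{eq:christoffel},
\[
C_2=\tfrac12(\alpha-\beta)(\mathbf e_1\mathbf e_3^T+\mathbf e_3\mathbf e_1^T),\qquad
C_3=\tfrac12(\beta-\alpha)(\mathbf e_1\mathbf e_2^T+\mathbf e_2\mathbf e_1^T).
\]
A matrix $\Pi$ satisfying \eqref{eq:test} commutes with $WC_2$ and $WC_3$.
Their squares are nonzero multiples of $\diag(1,0,1)$ and $\diag(1,1,0)$, so $\Pi$ is diagonal.
Commutation with $WC_2$ and $WC_3$ then makes it scalar.
The tracker is therefore coupled.

Its inertia matrix is independent of $q_1$, and its potential is
\[
U=g\cos q_2\,(m_2\ell_2+m_3L_2+m_3\ell_3\cos q_3).
\]
Hence $\Sigma=\R\mathbf e_1+2\pi\Z^3$, and (R) holds exactly when no $\cF_{ij}$ contains $\mathbf e_1$.
The second and third encoders may fail arbitrarily and simultaneously.
If all three may fail from the start, Theorem \ref{th:main}(b) applies.
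This does not conflict with the simulations of \cite{ebrahimi}, where the sensor faults begin after a healthy interval.

\section{Conclusion}
For known, frictionless, analytic manipulator models, translation symmetries and hidden subsystems are the only obstacles to exact sensor fault compensation.
When (R) excludes them, the ultimate bounds sought in \cite{ebrahimi} can be replaced by exact reconstruction and exact prescribed-time tracking.
The funnel then applies to the true error, and no bound on the fault is needed.
For standard planar arms and almost all serial revolute arms, with $\mu_0\le\pi$, the condition reduces to a rank test on the fault matrices.

Exactness requires noise-free healthy measurements and no disturbance.
The robust version tracks to a chosen tolerance, and its constants $\delta_0$ and $\kappa$ come from a compactness argument, so they may be poor for long chains.
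The observer requires a nonconvex minimization, and we have not studied its numerical implementation.
Explicit constants, efficient estimators and models with friction are natural next steps.

\appendix
\section{Mathematical Background}\label{ap:background}
Assumption \ref{as:model} is in force throughout this appendix.

\subsection{Motions and Observability}
\begin{lemma}\label{le:ode}
For locally integrable torques, solutions of \eqref{eq:ham} exist for all positive and negative times.
On a compact interval, they are bounded in terms of its length and of bounds on the initial state and on $\int\|\tau\|$.
The solution and its derivative with respect to the initial state depend continuously on $(x(0),\tau)\in\R^{2n}\times L^1$, uniformly on that interval.
If $\tau=\tau_0+\sum_{k=1}^m\lambda_k\tau_k$, their values at a fixed time are analytic in $(x(0),\lambda)$.
\end{lemma}

\begin{proof}
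Put $\varrho=(1+\dot q^TM\dot q)^{1/2}$.
The energy balance $\varrho\dot\varrho=\dot q^T(\tau-G)$ gives
\[
\|\dot q\|\le\varrho/\sqrt{m_0},\qquad
|\dot\varrho|\le\big(\|\tau\|+g_0+g_0\|q\|\big)/\sqrt{m_0}.
\]
Gronwall's inequality yields the bounds and global existence.
The remaining statements are the standard theorems on dependence on initial values and parameters \cite[Appendix C]{sontagbook}.
\end{proof}

The next lemma is classical; see \cite{hermann} and the appendix of \cite{biswas}.

\begin{lemma}\label{le:lie}
Let $h>0$.
Then $x\sim x'$ if and only if the two outputs agree on $[0,h]$ for every integrable torque.
Likewise, $\zeta\in\cU(x)$ if and only if the variational solution from $\zeta$ has $N\xi=0$ on $[0,h]$ for every such torque.
Both properties are preserved by the motion under any common torque, in both directions of time.
\end{lemma}

\begin{proof}
Apply constant torques $\tau^1,\dots,\tau^m$ for durations $s_1,\dots,s_m$.
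The final output is analytic in $(s_1,\dots,s_m)\in\R^m$, and its Taylor coefficients at zero are linear combinations of functions in $\cO$.
The mixed derivatives $\partial^m/\partial s_1\cdots\partial s_m$ are affine in each $\tau^k$, and their coefficients exhaust $\cO$ as $m$ varies.
Hence equality of the outputs for small positive durations implies $x\sim x'$.

Conversely, $x\sim x'$ implies equality for all real durations.
It follows that $\sim$ is preserved by every constant-torque flow, in both directions.
The relation is closed, so Lemma \ref{le:ode} extends this to integrable torques.
For $\cU$, apply the same argument to the derivative of the final output in the direction $\zeta$.
\end{proof}

\subsection{Two Geometric Facts}
The following proof uses the classical fact that the null leaves of a Hessian are flat \cite{hartman}.

\begin{lemma}\label{le:null}
Let $\xi$ be a continuous vector field on an open subset of $\R^n$ that is annihilated by the Hessian of every entry of $W$.
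Then $\partial_\xi W=0$.
\end{lemma}

\begin{proof}
Let $Z(q)$ be the common kernel of these Hessians.
By analyticity, its dimension is minimal on an open dense set, where it is a smooth subbundle.
Take sections $\eta_1,\eta_2$ there, a constant vector $v$ and an entry $\varphi$ of $W$.
Differentiating $\nabla^2\varphi[\eta_1,\eta_2]=0$ along $v$ gives $\nabla^3\varphi[v,\eta_1,\eta_2]=0$.
Differentiating $\nabla^2\varphi[\eta_1,v]=0$ along $\eta_2$ then gives $\nabla^2\varphi[\partial_{\eta_2}\eta_1,v]=0$.
Thus $\partial_{\eta_2}\eta_1\in Z$.
Consequently $Z$ is integrable, and its leaves are open pieces of affine subspaces.

At a point $q$ of this dense set, the function $s\mapsto W(q+s\xi(q))$ therefore has zero second derivative near $s=0$.
By analyticity, it is affine on $\R$.
An affine symmetric matrix function that is positive definite on the whole line is constant.
Hence $\partial_\xi W=0$ at $q$, and continuity completes the proof.
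\end{proof}

\begin{lemma}[Local de Rham decomposition {\cite[Chapter IV, Section 5]{kobayashi}}]\label{le:derham}
Let $K$ be a parallel distribution on a Riemannian manifold.
Near any point there are coordinates $(\theta,\psi)$, ranging over a box, such that the $\psi$ directions span $K$, the $\theta$ directions span its orthogonal complement, and the metric is the sum of a metric in $\theta$ and a metric in $\psi$.
\end{lemma}

\subsection{Probing Torques}
The last lemma is a version of Sussmann's universal input theorem \cite{sussmann}; see also \cite{andrieu} for a version with parameters and variations.
We prove the form that we need by a dimension count in the manner of \cite{sontag}.

\begin{lemma}\label{le:probe}
Let $h,\bar u>0$, and let finitely many projectors $N$ be given.
There is a continuous $u:[0,h]\to\R^n$, with $u(0)=u(h)=0$ and $\|u(t)\|\le\bar u$, such that the following hold for each $N$ and each torque $\bar\tau+u$ with $\bar\tau\in\R^n$ constant.
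\begin{enumerate}
\item[(i)] Two motions with $Nq=Nq'$ on $[0,h]$ have $x(0)\sim x'(0)$.
\item[(ii)] A variational solution with $N\xi=0$ on $[0,h]$ starts in $\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ be the disjoint union, over the projectors, of the open subsets
\[
\{(x,x',\bar\tau):x\not\sim x'\}\qquad\text{and}\qquad\{(x,\zeta,\bar\tau):\zeta\notin\cU(x)\}
\]
of $\R^{5n}$.
The \emph{residual} of a point of $\Omega$ is $N(q-q')$ or $N\xi$, respectively.
Divide $[0,h]$ into $5n+1$ consecutive intervals.
On each one, with time rescaled to $s\in[0,1]$, we use
\begin{equation}\label{eq:probe}
u=\frac{\bar u}{\sqrt n}\sum_{k\ge1}2^{-k}\gamma_k\sin(k\pi s),\qquad\gamma_k\in[-1,1]^n .
\end{equation}
The coefficient sequences are given the uniform product measure.

Suppose that $u$ has been chosen before the $j$th interval, and fix a point of $\Omega$.
By Lemma \ref{le:lie}, some integrable continuation makes its residual nonzero at a time $t^*$ in that interval.
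By density and continuity, this remains true on an $L^1$ neighborhood of some finite sine sum with unrestricted coefficients.
Choose $m$ beyond the length of this sum, and so large that adding any tail $\sum_{k>m}$ of \eqref{eq:probe} stays in that neighborhood.
For each fixed tail, the residual at $t^*$ is then an analytic function of $(\gamma_1,\dots,\gamma_m)\in\R^{nm}$ that is not identically zero.
By Fubini's theorem, it is nonzero for almost every coefficient sequence.

Let $\Omega_j$ be the set of points whose residual vanishes on the first $j$ intervals.
We arrange inductively that $\Omega_j$ is covered by countably many connected analytic submanifolds of $\Omega$ of dimension at most $5n-j$.
This is clear for $j=0$.
Given such a cover of $\Omega_{j-1}$, select one point in each submanifold.
Almost every coefficient sequence on the $j$th interval works for all the selected points, and we fix one that does.

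On each submanifold, $\Omega_j$ now lies in the zero set of an analytic function $\Psi\not\equiv0$.
In dimension zero this set is empty.
Otherwise, in each chart it is covered by the countably many hypersurfaces $\{\partial^\alpha\Psi=0,\ d(\partial^\alpha\Psi)\ne0\}$, where $\alpha$ is a multi-index.
This completes the induction.
Finally $\Omega_{5n+1}$ is empty, which proves (i) and (ii).
\end{proof}

\end{document}
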